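# Optimal Transport Between Markov Chains with One Bellman Update per Sinkhorn Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn value iteration computes optimal transport distances between Markov chains, which include their bisimulation metrics. Its known guarantee requires solving a fixed-point equation exactly before every Sinkhorn step, whereas implementations use only a few Bellman updates. We prove that a single update suffices when the values are clipped at the effective horizon $H$. After $O(H^4\log d/\varepsilon^2)$ iterations, where $d$ bounds the out-degree, the method gives $\varepsilon$-accurate distances and a coupling that is $\varepsilon$-optimal from all initial states. This improves even on the bound known for exact solutions, and we show that the dependence on $H$ and $\varepsilon$ is tight for the averaged values. We also give two first-order methods whose cost scales as $1/\varepsilon$, with a better horizon dependence than value iteration with an inner first-order solver.

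## 1. Introduction

Measuring the distance between two Markov chains by the cost of coupling their trajectories goes back to work on probabilistic bisimulation (Desharnais et al., 1999; van Breugel and Worrell, 2001). The idea entered reinforcement learning through Ferns et al. (2004) and has become a standard tool for state abstraction and representation learning (see Zhu et al., 2026). The same construction is known in stochastic programming as the nested distance (Pflug and Pichler, 2012), and in probability as bicausal optimal transport (Moulos, 2021).

These distances solve a Bellman equation that contains one static transport problem for each pair of states. The usual algorithms therefore have two loops: value iteration on the outside, and a solver such as Sinkhorn's algorithm on the inside (Kemertas and Jepson, 2022; Brugère et al., 2024). Each inner problem is solved accurately, although its cost function is about to change.

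Calo, Jonsson, Neu, Schwartz and Segovia-Aguas (2024) reversed the order of the loops. Their *Sinkhorn value iteration* (SVI) precedes each Sinkhorn step with $m$ applications of a regularized Bellman operator. For discount factor $\gamma$ and $H=1/(1-\gamma)$, they proved that $\widetilde O(H^5/\varepsilon^2)$ iterations suffice when $m=\infty$, that is, when a fixed point is computed exactly in each iteration. Small values of $m$ work well in their experiments, but they left the analysis of this case open, and we know of no later guarantee for it.

The difficulty is that SVI alternates between two operators, each of which enforces only one marginal constraint. The iterates are not couplings, and the values need not improve monotonically. Moreover, one Bellman update reduces the distance to the current fixed point only by a factor $\gamma$ before the operator changes.

We show that the fixed points never need to be reached. Only the *sum* of the Bellman residuals matters, and this sum is at most a $1/(2H)$ fraction of the total error, plus a constant. Discounting absorbs a fraction of this size. Our results are the following.

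- With clipped values and $m=1$, SVI reaches accuracy $\varepsilon$ at all pairs of states in $O(H^4\log d/\varepsilon^2)$ iterations (Theorem 4.1).
- For every step size, its averaged values need $\Omega(H^4/\varepsilon^2)$ iterations in the worst case (Theorem 4.2).
- A version with momentum needs $O(H^{5/2}\log d/\varepsilon)$ passes over the transitions (Theorem 5.1). If logarithmic factors in the size of the chains are allowed, $\widetilde O(H^2/\varepsilon)$ passes suffice (Theorem 5.3). The best two-loop first-order bound we know is $\widetilde O(H^3/\varepsilon)$.

Section 2 defines the problem and Section 3 the algorithm. Section 4 contains the main analysis, Section 5 the faster methods, and Section 6 comparisons and limitations.

**Notation.** We write $\langle p,U\rangle$ for the expectation of $U$ under $p$, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for half the $\ell_1$ distance. The marginals of a distribution $p$ on $\mathcal X\times\mathcal Y$ are $p_X$ and $p_Y$. For Markov kernels $\pi,\pi'$, we set $(\pi U)(z)=\langle\pi(z),U\rangle$ and regard $\mathrm{KL}(\pi\|\pi')$ as a function of the state $z$. Inequalities and minima between functions are pointwise.

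## 2. Preliminaries

Consider Markov chains on finite sets $\mathcal X$ and $\mathcal Y$ with known kernels $P_X$ and $P_Y$. Let $\mathcal Z=\mathcal X\times\mathcal Y$, and fix a cost $c:\mathcal Z\to[0,1]$ and a discount factor $\gamma\in(0,1)$. For $z=(x,y)$, write $a_z=P_X(\cdot|x)$ and $b_z=P_Y(\cdot|y)$, and let $\mathcal C(z)$ be the set of couplings of $a_z$ and $b_z$.

A *transition coupling* is a kernel $\pi$ with $\pi(z)\in\mathcal C(z)$ for all $z$. Its value is $V^\pi=\sum_{t\ge0}\gamma^t\pi^tc$. The transport distance $V^*\in[0,H]^{\mathcal Z}$ is the unique solution of
$$V^*(z)=c(z)+\gamma\min_{p\in\mathcal C(z)}\langle p,V^*\rangle .$$
The minimizers form a transition coupling $\pi^*$ with $V^{\pi^*}=V^*\le V^\pi$ for every $\pi$. The number $V^*(z)$ is also the least discounted cost over all bicausal couplings started at $z$ (Moulos, 2021). For $c(x,y)=|r(x)-r(y)|$, it is the bisimulation metric associated with the reward $r$.

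Let $d\ge2$ bound the number of successors of any state, and put $L=\log d$. Since mutual information is at most entropy,
$$\mathrm{KL}(p\,\|\,a_z\otimes b_z)\le L\qquad\text{for all }p\in\mathcal C(z).\tag{1}$$
All distributions attached to $z$ will be supported within $\operatorname{supp}a_z\times\operatorname{supp}b_z$. Let $N$ be the total size of these sets. A *sweep* is a computation with $O(N)$ arithmetic operations and logarithmic parallel depth, such as one Sinkhorn step at every $z$.

We use two standard devices. The first is rounding (Altschuler et al., 2017). A distribution $p$ with one correct marginal can be turned into a coupling $\mathrm{round}(p)$ by moving no more mass than the TV error of its other marginal (Lemma B.2).

The second is monotone value iteration, in the form used by Sidford et al. (2018). A *certificate* is a pair $(W,\hat\pi)$, consisting of $W\in[0,H]^{\mathcal Z}$ and a transition coupling $\hat\pi$, such that $c+\gamma\hat\pi W\le W$. Iterating this inequality gives
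$$V^*\le V^{\hat\pi}\le W.\tag{2}$$
The constant $H$ forms a certificate with any transition coupling.

Given a transition coupling $p$, the operation $\mathrm{IMPROVE}(W,\hat\pi,p)$ returns $W'=\min\{W,\,c+\gamma pW\}$ and replaces $\hat\pi(z)$ by $p(z)$ wherever $W'(z)<W(z)$. The new kernel $\hat\pi'$ satisfies $c+\gamma\hat\pi'W'\le c+\gamma\hat\pi'W\le W'$, so the result is again a certificate.

## 3. Algorithm

Let $\mathcal C_k(z)=\{p:p_X=a_z\}$ for odd $k$ and $\mathcal C_k(z)=\{p:p_Y=b_z\}$ for even $k$. Given a step size $\eta>0$ and the previous kernel $\pi_{k-1}$, the Bellman–Sinkhorn operator of Calo et al. (2024) is
$$(T_kV)(z)=c(z)+\min_{p\in\mathcal C_k(z)}\Big\{\gamma\langle p,V\rangle+\frac1\eta\mathrm{KL}\big(p\,\|\,\pi_{k-1}(z)\big)\Big\}.$$
We denote the kernel of minimizers by $G_kV$. It is obtained by multiplying $\pi_{k-1}(z)$ by $e^{-\eta\gamma V}$ and rescaling the rows if $k$ is odd, or the columns if $k$ is even (Lemma B.1). Both $T_kV$ and $G_kV$ take one sweep.

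> **Algorithm 1: SVI with one Bellman update.**
>
> **Initialize:** $\pi_0(z)=\hat\pi_0(z)=a_z\otimes b_z$ and $V_0=W_0=H$.
>
> **For** $k=1,\dots,K$:
> 1. $V_k=\min\{H,\ T_kV_{k-1}\}$.
> 2. $\pi_k=G_kV_k$.
> 3. $(W_k,\hat\pi_k)=\mathrm{IMPROVE}\big(W_{k-1},\hat\pi_{k-1},\mathrm{round}(G_kV_{k-1})\big)$.
>
> **Output:** $\bar V=\frac1K\sum_{k=1}^KV_k$ and the certificate $(W_K,\hat\pi_K)$.

Lines 1 and 2 are SVI with $m=1$, with clipping at $H$ added. Line 3 does not feed back into the iteration. It replaces the original output stage, which averages occupancy measures from one initial pair.

## 4. Main Result & Analysis

**Theorem 4.1.** *For $0<\eta\le1/(16H^3)$, the output of Algorithm 1 satisfies $V^*\le V^{\hat\pi_K}\le W_K$ and*
$$\max\big\{\|\bar V-V^*\|_\infty,\ \|W_K-V^*\|_\infty\big\}\le\frac{3HL}{\eta K}+\eta H^3+\frac{4H^2}{K}.$$
*In particular, for $\varepsilon\in(0,1]$, both errors are at most $\varepsilon$ if $\eta=\varepsilon/(16H^3)$ and $K\ge64H^4L/\varepsilon^2$.*

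No choice of step size improves this rate for $\bar V$.

**Theorem 4.2.** *Let $\gamma\ge1/2$, $0<\varepsilon\le H/5000$ and $\eta>0$. If Algorithm 1 with parameters $(\eta,K)$ achieves $\|\bar V-V^*\|_\infty\le\varepsilon$ on every instance with $d=2$, then $K\ge10^{-10}H^4/\varepsilon^2$.*

We prove Theorem 4.1 here and Theorem 4.2 in Appendix A.1. The proof has two parts: the values are never much too small, and on average they are not much too large. Throughout, we use $1+\gamma H=H$ and the abbreviations
$$\beta=\frac{\eta H^2}{8},\qquad D_k=\mathrm{KL}(\pi_k\|\pi_{k-1}),$$
$$\Delta_k=V_k-V^*+H\beta,\qquad F_k=T_kV_k-V^*+(H+1)\beta .$$

### 4.1. The Cost of Infeasibility

The relative entropy term in $T_k$ pays for the marginal constraint that $T_k$ ignores.

**Lemma 4.3.** *Let $p$ be a kernel with $p(z)\in\mathcal C_k(z)$ for all $z$. For every $U\in[0,H]^{\mathcal Z}$ and $\lambda>0$,*
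$$\mathrm{round}(p)\,U\le pU+\frac1\lambda\mathrm{KL}(p\|\pi_{k-1})+\frac{\lambda H^2}{8}.$$

*Proof.* The marginal constraint that $p(z)$ may violate is satisfied by $\pi_{k-1}(z)$. Rounding therefore moves mass at most $\mathrm{TV}(p(z),\pi_{k-1}(z))$. By Pinsker's inequality, the expectation of $U$ grows by at most $H\sqrt{\mathrm{KL}/2}\le\mathrm{KL}/\lambda+\lambda H^2/8$. ∎

**Lemma 4.4.** *For all $k\ge0$, we have $V^*\le W_k\le V_k+H\beta$. In particular, $\Delta_k\ge0$.*

*Proof.* The first inequality is (2). The second holds for $k=0$. For $k\ge1$, let $p=G_kV_{k-1}$. Lemma 4.3 with $\lambda=\eta$ and the induction hypothesis give
$$\begin{aligned}W_k&\le c+\gamma\,\mathrm{round}(p)W_{k-1}\le c+\gamma pW_{k-1}+\tfrac1\eta\mathrm{KL}(p\|\pi_{k-1})+\beta\\&\le T_kV_{k-1}+\gamma H\beta+\beta=T_kV_{k-1}+H\beta .\end{aligned}$$
Since also $W_k\le H$, the claim follows. ∎

### 4.2. The Average Error

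This part uses techniques from regularized dynamic programming (Geist et al., 2019). From Moulin and Neu (2023) we take the ideas of clipping the values, controlling only their sum, and paying for the drift of the kernels with the relative entropy in the update. Charging the drift against the full range of the values would cost an extra factor of $H$ here, so we charge it against the errors $\Delta_k$.

**Lemma 4.5.** $\displaystyle\sum_{k=1}^KF_k\le\gamma\pi^*\sum_{k=1}^K\Delta_k+\frac L\eta+2\beta K$.

*Proof.* We have $\pi^*(z)\in\mathcal C_k(z)$ for both parities of $k$. Lemma B.1 therefore gives
$$T_kV_k=c+\gamma\pi^*V_k+\frac1\eta\big(\mathrm{KL}(\pi^*\|\pi_{k-1})-\mathrm{KL}(\pi^*\|\pi_k)\big).$$
Subtract $V^*=c+\gamma\pi^*V^*$ and substitute $V_k-V^*=\Delta_k-H\beta$. Since $H+1-\gamma H=2$, summing over $k$ and applying (1) proves the claim. ∎

The next lemma takes the place of the fixed-point computation.

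**Lemma 4.6.** *If $\eta\le1/(16H^3)$, then $F_k\ge0$ for all $k\ge1$, and*
$$\sum_{k=1}^K(V_k-T_kV_k)\le2H+\frac1{2H}\sum_{k=1}^KF_k .$$

*Proof.* The Bellman equation and Lemma 4.3 with $\lambda=2\eta$ give
$$V^*\le c+\gamma\,\mathrm{round}(\pi_k)V^*\le c+\gamma\pi_kV^*+\frac{D_k}{2\eta}+2\beta .$$
Subtracting this from the identity $T_kV_k=c+\gamma\pi_kV_k+D_k/\eta$ yields
$$F_k\ge\gamma\pi_k\Delta_k+\frac{D_k}{2\eta}\ge0.\tag{3}$$

The kernel $\pi_k$ is also feasible in the minimization defining $T_kV_{k-1}$. Hence
$$V_k\le T_kV_{k-1}\le c+\gamma\pi_kV_{k-1}+\frac{D_k}\eta=T_kV_k+\gamma\pi_k(\Delta_{k-1}-\Delta_k).$$
Lemma 4.4, clipping and $\beta\le1$ ensure that $0\le\Delta_k\le2H$. Summation by parts thus gives
$$\sum_{k=1}^K(V_k-T_kV_k)\le2H+\sum_{k=1}^{K-1}(\pi_{k+1}-\pi_k)(\gamma\Delta_k).$$
We bound each summand using Lemma B.3 with $\lambda=1/(4H^2)$:
$$(\pi_{k+1}-\pi_k)(\gamma\Delta_k)\le4H^2D_{k+1}+\frac{\pi_k\big((\gamma\Delta_k)^2\big)}{4H^2}\le\frac1{2H}\Big(\frac{D_{k+1}}{2\eta}+\gamma\pi_k\Delta_k\Big).$$
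The last step uses the condition on $\eta$ and $\gamma\Delta_k\le2H$. Summing and applying (3) completes the proof. ∎

### 4.3. Putting Everything Together

Let $S=\|\sum_{k=1}^K\Delta_k\|_\infty$. Since $0\le\Delta_k\le(V_k-T_kV_k)+F_k$, Lemmas 4.5 and 4.6 imply
$$S\le2H+\Big(1+\frac1{2H}\Big)\Big(\gamma S+\frac L\eta+2\beta K\Big).$$
The coefficient of $S$ on the right is at most $1-\frac1{2H}$, and $1+\frac1{2H}\le\frac32$. Therefore
$$\frac SK\le\frac{3HL}{\eta K}+6H\beta+\frac{4H^2}K .$$
The sequence $W_k$ is nonincreasing, so averaging Lemma 4.4 over $k$ gives
$$0\le W_K-V^*\le\bar V-V^*+H\beta\le S/K.$$
As $6H\beta\le\eta H^3$, both error bounds follow. With the stated parameters, the three terms of the bound are at most $3\varepsilon/4$, $\varepsilon/16$ and $\varepsilon/10$. This proves Theorem 4.1. ∎

## 5. Faster Rates

The rate $1/\varepsilon^2$ arises because SVI tolerates a persistent violation of the marginal constraints. We now remove this effect by maintaining Lagrange multipliers.

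### 5.1. Sinkhorn Steps with Momentum

The inner steps below are a primal–dual method of the type studied by Chambolle and Pock (2016), and they resemble the proximal Sinkhorn scheme of Xie et al. (2020). The gain over nested solvers comes from keeping the plan across Bellman updates and using a step size much smaller than a static solver would.

> **Algorithm 2: one phase with block length $M$.**
>
> **Input:** a certificate $(W_0,\hat\pi_0)$.
>
> **Initialize:** $K=\lceil4H\rceil$ and $\eta=1/(8H\sqrt K)$. At every $z$, set $p_0=a_z\otimes b_z$ and $g_{-1}=g_0=0$.
>
> **For** $k=1,\dots,K$:
> 1. At every $z$, for $t=(k-1)M+1,\dots,kM$:
>    - Obtain $p_t$ by multiplying $p_{t-1}(x',y')$ by $\exp\big(-\eta[\gamma W_{k-1}(x',y')+2g_{t-1}(y')-g_{t-2}(y')]\big)$ and rescaling the rows to $a_z$.
>    - Set $r_t=(p_t)_Y/b_z$, and let $g_t$ be $g_{t-1}+(r_t-1)/(8\eta)$ clipped to $[0,H]$.
> 2. Let $\bar p_k$ be the average of these $M$ plans.
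> 3. $(W_k,\hat\pi_k)=\mathrm{IMPROVE}(W_{k-1},\hat\pi_{k-1},\mathrm{round}(\bar p_k))$.
>
> **Output:** $(W_K,\hat\pi_K)$.

**Theorem 5.1.** *Let $\varepsilon\in(0,H)$. Starting from $W=H$, run the phases $j=0,\dots,\lceil\log_2(H/\varepsilon)\rceil-1$ with block lengths $M_j=\lceil11\cdot2^jL\sqrt K\rceil$. The final certificate satisfies $W\le V^*+\varepsilon$, and the total number of inner steps is at most $270\,H^{5/2}L/\varepsilon$.*

The proof rests on a bound for arbitrary cost sequences, which we prove in Appendix A.2. Its entropy term is paid once per phase, not once per block.

**Lemma 5.2.** *Fix $z$ and $\eta\le1/(8H)$. Run the inner steps with any cost $U_k\in[0,H]^{\mathcal Z}$ in place of $\gamma W_{k-1}$ during block $k$. Then every $p^*\in\mathcal C(z)$ satisfies*
$$\sum_{k=1}^K\langle\mathrm{round}(\bar p_k)-p^*,U_k\rangle\le R:=\frac{L/\eta+2H+4\eta H^2K}{M}.$$

*Proof of Theorem 5.1.* Let $\varepsilon_j=2^{-j}H$, and suppose that phase $j$ starts with $W_0\le V^*+\varepsilon_j$. Our parameters give $R\le11LH\sqrt K/M_j\le\varepsilon_j$.

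The errors $E_k=W_k-V^*$ are nonnegative and nonincreasing in $k$. Since $W_k\le c+\gamma\,\mathrm{round}(\bar p_k)W_{k-1}$, Lemma 5.2 with $p^*=\pi^*(z)$ gives
$$\sum_{k=1}^KE_k\le\gamma\pi^*\sum_{k=0}^{K-1}E_k+\varepsilon_j .$$
Thus $S=\|\sum_{k=1}^KE_k\|_\infty$ satisfies $S\le\gamma S+2\varepsilon_j$. It follows that $\|E_K\|_\infty\le S/K\le\varepsilon_j/2$, and induction proves the accuracy claim.

Finally, $M_j\le12\cdot2^jL\sqrt K$ and $K\le5H$. Hence $K\sum_jM_j\le24LK^{3/2}H/\varepsilon\le270H^{5/2}L/\varepsilon$. ∎

### 5.2. Chains of Moderate Size

The bound of Theorem 5.1 does not depend on the number of states. This matters for chains such as scenario trees, where $\log N$ can be of order $H$. When $\log N$ is small, a different method saves another factor of $\sqrt H$.

**Theorem 5.3.** *For $\varepsilon\in(0,H)$, a certificate with $W\le V^*+\varepsilon$ can be computed deterministically in $O(H^2\log^2(2N)/\varepsilon)$ sweeps.*

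The proof, in Appendix A.3, applies a known solver for box–simplex games to the linear program of Calo et al. (2024). Each call certifies at least half of the remaining pairs.

## 6. Discussion

### 6.1. Results and Comparisons

The table lists the number of sweeps needed for accuracy $\varepsilon\le1$.

| Method | Sweeps |
|---|---|
| SVI with fixed points (Calo et al., 2024), at $\widetilde O(H)$ sweeps per fixed point | $\widetilde O(H^6/\varepsilon^2)$ |
| Value iteration with inner Sinkhorn | $\widetilde O(H^5/\varepsilon^2)$ |
| **Algorithm 1** | $O(H^4\log d/\varepsilon^2)$ |
| Value iteration with the solver of Jambulapati et al. (2019) | $\widetilde O(H^3/\varepsilon)$ |
| **Algorithm 2** | $O(H^{5/2}\log d/\varepsilon)$ |
| **Theorem 5.3** | $O(H^2\log^2(2N)/\varepsilon)$ |

The two value iteration rows come from $\widetilde O(H)$ rounds of static problems with costs in $[0,H]$, each solved to accuracy $\varepsilon/H$. The standard Sinkhorn bound for one such round is already $\widetilde O(H^4/\varepsilon^2)$ (Dvurechensky et al., 2018). Algorithm 1 thus solves the whole dynamic problem within the budget of a single round.

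For a fixed cost, SVI reduces to Mirror Sinkhorn (Ballu and Berthet, 2023). Chizat (2024) described the trade-off between entropic error and marginal violation for static schemes of this kind. Theorem 4.2 shows that both errors can accumulate over the entire horizon.

Our analysis also covers three variants of Algorithm 1, under the same condition on $\eta$. Lemma 4.3 gives $T_kV^*\ge V^*-\beta$, so the monotone operator $T_k$ preserves the inequality $V\ge V^*-H\beta$.

- **More updates.** For any $m$, let $V_k=\min\{H,T_kV_{k-1},T_k^mV_{k-1}\}$. The bound on $\bar V$ is unchanged, because its proof uses only $V^*-H\beta\le V_k\le\min\{H,T_kV_{k-1}\}$.
- **Exact fixed points.** If $V_k=T_kV_k$, then $V_k\ge V^*-H\beta$, and Lemma 4.5 alone gives $\bar V-V^*\le HL/(\eta K)$. So the averaged values of exact SVI also need only $O(H^4L/\varepsilon^2)$ iterations.
- **No clipping.** Let $V_k=T_kV_{k-1}$ and $\pi_k=G_kV_{k-1}$, so that one minimization produces both. Lemma 4.4 still holds, and the proof of Lemma 4.5 gives $S\le\gamma S+2H+L/\eta+\beta K$. The conclusions of Theorem 4.1 follow.

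### 6.2. Limitations and Future Directions

We do not know whether clipping can be dropped while keeping the original order of updates. Our lower bound concerns $\bar V$ and uses chains whose size is exponential in $H$. It does not rule out a better rate for other outputs of the same iteration.

Our comparisons are among scaling and first-order methods. In sequential time and at high precision, value iteration with almost-linear-time minimum-cost flow (Chen et al., 2022) remains asymptotically faster.

Two questions remain. One is whether $O(H^2\log d/\varepsilon)$ sweeps suffice. The other is whether our rates extend to bisimulation metrics of controlled processes, where the maximum over actions prevents the use of a single comparator in Lemma 4.5.

## A. Omitted Proofs

### A.1. Proof of Theorem 4.2

Let $\tau=\max\{1/\eta,H\}$. Since $H\ge2$, we have $\gamma^H\ge1/4$. We use two instances, both with cost $c(x,y)=\mathbb 1\{x\ne y\}$. For a distribution $p$ on $\{0,1\}^2$, let $q(p)$ be its off-diagonal mass.

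**First instance.** Both chains are sequences of independent fair bits, so $V^*=c$. By symmetry and induction, the following hold for $k\ge1$:

- The plan $\pi_k(z)$ does not depend on $z$ and has uniform marginals.
- Its off-diagonal mass is $q(\pi_k)=1/(1+e^{\eta\gamma k})$.
- $V_k=c+w_k$ for a constant $w_k\in[0,\gamma H]$, with $w_1=\gamma H$.

For $k\ge2$, the functions $V_{k-1}$ and $V_k$ differ by a constant. Hence $G_kV_{k-1}=\pi_k$ and
$$w_k\ge\gamma w_{k-1}+\gamma q(\pi_k).$$
If $k\le1/\eta$, then $\gamma q(\pi_k)\ge1/8$, and induction gives $w_k\ge H/8$. If $k\le H$, then $w_k\ge\gamma^kH\ge H/4$. So $w_k\ge H/8$ for all $k\le\tau$.

As $\varepsilon<H/8$, accuracy requires $K>\tau$ and $\lfloor\tau\rfloor H/(8K)\le\varepsilon$. In particular,
$$H\tau/K\le16\varepsilon.\tag{4}$$

**Second instance.** Let $n=\lceil H\rceil$ and $\delta=2336\,\varepsilon/H^2$, so that $\delta\le1/4$ and $\delta H\le1$. The states are binary strings of length at most $n$, and strings of length $n$ are absorbing. At a shorter string, the first chain appends a bit with law $a=(\frac12+\delta,\frac12-\delta)$, and the second appends a bit with law $b=(\frac12,\frac12)$.

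Let $z_0$ be the pair of empty strings. Under any transition coupling, the strings agree after $n$ steps with probability at most $(1-\delta)^n\le1-\delta H/2$. Since $\gamma^n\ge1/8$,
$$V^*(z_0)\ge\delta H^2/16=146\,\varepsilon.\tag{5}$$

At unequal strings of the same length, $V_k=H$ for all $k$. At equal strings of length $h$, the value and the plan depend only on $h$ and $k$. Call the value $v_k(h)$, and note that $v_k(n)=\gamma^kH$.

Fix such a pair with $h<n$, and identify its successors with $\{0,1\}^2$. Up to an additive constant, $\gamma V_k$ equals $0$ on the diagonal and $u_k=\gamma(H-v_k(h+1))\in[0,H]$ off it. Let $p^\circ$ be uniform on the diagonal, and define
$$\ell_k=u_kq(\pi_k)+D_k/\eta\ge0,\qquad\Lambda_k=\mathrm{KL}(p^\circ\|\pi_{k-1})-\mathrm{KL}(p^\circ\|\pi_k).$$

We claim that $\eta\ell_k\le2\Lambda_k+16\delta^2$. For even $k$, the plan $p^\circ$ is feasible, so Lemma B.1 gives $\Lambda_k=\eta\ell_k\ge0$.

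For odd $k$, the same lemma gives $\eta\ell_k=\langle a,\log(a/s)\rangle$ and $\Lambda_k=\langle b,\log(a/s)\rangle$. Here $s$ is the vector of row sums before rescaling, and its total mass is at most $1$ because $u_k\ge0$. With the distribution $a'=2b-a$, we obtain
$$2\Lambda_k-\eta\ell_k=\langle a',\log(a'/s)\rangle-\mathrm{KL}(a'\|a)\ge-2\delta\log\frac{1+2\delta}{1-2\delta}\ge-16\delta^2 .$$
This proves the claim. As $\mathrm{KL}(p^\circ\|\pi_0)\le1$, summing gives
$$\eta\sum_{k=1}^K\ell_k\le2+16\delta^2K.\tag{6}$$

Next, Lemma B.3 with $\lambda=1/H$ gives $u_{k-1}q(\pi_k)\le2u_{k-1}q(\pi_{k-1})+HD_k$. Note that $u_0=0$, and set $\ell_0=0$. Using $\pi_k$ as a candidate in $T_kV_{k-1}$, we get
$$\begin{aligned}v_k(h)&\le\gamma v_{k-1}(h+1)+u_{k-1}q(\pi_k)+D_k/\eta\\&\le\gamma v_{k-1}(h+1)+2\ell_{k-1}+(1+\eta H)\ell_k .\end{aligned}$$
Let $S(h)=\sum_{k=1}^Kv_k(h)$. From (6), $3+\eta H\le4\eta\tau$ and $v_0=H\le\tau$, it follows that
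$$S(h)\le\gamma S(h+1)+9\tau+64\tau\delta^2K .$$
Since $S(n)\le H\tau$, backward induction yields $S(0)\le H(9\tau+64\tau\delta^2K)$. By (4), this means
$$\bar V(z_0)\le144\,\varepsilon+64H\tau\delta^2.$$

In view of (5), accuracy forces $64H\tau\delta^2\ge\varepsilon$. Applying (4) once more,
$$K\ge\frac{H\tau}{16\varepsilon}\ge\frac1{1024\,\delta^2}\ge10^{-10}\frac{H^4}{\varepsilon^2}.\qquad∎$$

### A.2. Proof of Lemma 5.2

Write $b=b_z$ and $\|g\|_b^2=\langle b,g^2\rangle$. Let $e_t=(p_t)_Y-b$ and $s_t=g_t-g_{t-1}$.

We first show that $s_t(y')=0$ whenever $r_t(y')>4$. The bracket in the update of $p_t$ lies in $[-H,3H]$, so $p_t\le e^{4\eta H}p_{t-1}\le2p_{t-1}$. Thus $r_t(y')>4$ implies $r_{t-1}(y')>2$, and hence $t\ge2$. Since $1/(8\eta)\ge H$, both $g_{t-1}(y')$ and $g_t(y')$ then equal $H$. Consequently,
$$\langle p_t,s_t^2\rangle\le4\|s_t\|_b^2.\tag{7}$$

Now fix any $g$ with values in $[0,H]$. We combine three relations. First, since $2g_{t-1}-g_{t-2}=g_t-s_t+s_{t-1}$, Lemma B.1 gives
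$$\langle p_t-p^*,U_k\rangle+\langle e_t,g_t-s_t+s_{t-1}\rangle=\frac{\mathrm{KL}(p^*\|p_{t-1})-\mathrm{KL}(p^*\|p_t)-\mathrm{KL}(p_t\|p_{t-1})}{\eta}.$$
Second, clipping is the projection onto the box in the norm $\|\cdot\|_b$, so
$$\langle e_t,g-g_t\rangle\le4\eta\big(\|g-g_{t-1}\|_b^2-\|g-g_t\|_b^2-\|s_t\|_b^2\big).$$
Third, Lemma B.3 with $U=-s_{t-1}$ and $\lambda=\eta$, together with (7), gives
$$\langle e_t,s_t-s_{t-1}\rangle\le\langle e_t,s_t\rangle-\langle e_{t-1},s_{t-1}\rangle+\frac{\mathrm{KL}(p_t\|p_{t-1})}\eta+4\eta\|s_{t-1}\|_b^2 .$$

Define $\Phi_t=\mathrm{KL}(p^*\|p_t)/\eta-\langle e_t,s_t\rangle+4\eta\|s_t\|_b^2$. Adding the three relations yields
$$\langle p_t-p^*,U_k\rangle+\langle e_t,g\rangle\le\Phi_{t-1}-\Phi_t+4\eta\big(\|g-g_{t-1}\|_b^2-\|g-g_t\|_b^2\big).$$
Sum this over block $k$ with $g=H\cdot\mathbb 1\{(\bar p_k)_Y>b\}$. The result is
$$M\Big(\langle\bar p_k-p^*,U_k\rangle+H\,\mathrm{TV}\big((\bar p_k)_Y,b\big)\Big)\le\Phi_{(k-1)M}-\Phi_{kM}+4\eta H^2 .$$
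By Lemma B.2, the left side is at least $M\langle\mathrm{round}(\bar p_k)-p^*,U_k\rangle$. Summing over $k$ and using $\Phi_0\le L/\eta$ and $\Phi_{KM}\ge-2H$ proves the lemma. ∎

### A.3. Proof of Theorem 5.3

Fix a distribution $\rho$ on $\mathcal Z$. Consider nonnegative variables $\nu(z)$ and $\mu_z(z')$ of total mass $2$, with one $\mu$-variable for each of the $N$ transitions. Take multipliers $V$, $f_z$, $g_z$ with entries in $[-2H,2H]$, and define
$$\begin{aligned}\mathcal L={}&\langle\nu,c\rangle+\Big\langle(1-\gamma)\rho+\gamma\sum_z\mu_z-\nu,\ V\Big\rangle\\&+\sum_z\big\langle\nu(z)a_z-(\mu_z)_X,\ f_z\big\rangle+\sum_z\big\langle\nu(z)b_z-(\mu_z)_Y,\ g_z\big\rangle .\end{aligned}$$
After rescaling, this is a box–simplex game whose matrix has $O(N)$ nonzero entries and columns of $\ell_1$ norm at most $12H$. By Theorem B.4, a pair with duality gap at most $\varepsilon/(4H)$ can be found in $O(H^2\log(2N)/\varepsilon)$ sweeps.

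**An upper bound from the primal solution.** Let $R_0$, $R_X$, $R_Y$ be the three residuals that multiply $V$, $f$, $g$. Maximizing over the multipliers gives the primal value
$$\mathsf P=\langle\nu,c\rangle+2H\big(\|R_0\|_1+\|R_X\|_1+\|R_Y\|_1\big).$$
Let $\sigma(z)$ be the rounding of $\mu_z/\nu(z)$, or any coupling if $\nu(z)=0$. By Lemma B.2,
$$\sum_z\|\nu(z)\sigma(z)-\mu_z\|_1\le2\big(\|R_X\|_1+\|R_Y\|_1\big).$$
Using $V^\sigma=c+\gamma\sigma V^\sigma$, we get
$$(1-\gamma)\langle\rho,V^\sigma\rangle=\langle\nu,c\rangle+\gamma\sum_z\langle\nu(z)\sigma(z)-\mu_z,V^\sigma\rangle+\langle R_0,V^\sigma\rangle\le\mathsf P.$$
Applying $U\mapsto c+\gamma\sigma U$ to the constant $H$ a total of $\lceil H\log(4H/\varepsilon)\rceil$ times produces a certificate $(W,\sigma)$ with $W\le V^\sigma+\varepsilon/4$.

**A lower bound from the dual solution.** The coefficients of $\nu(z)$ and $\mu_z(x',y')$ in $\mathcal L$ are, respectively,
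$$c(z)-V(z)+\langle a_z,f_z\rangle+\langle b_z,g_z\rangle\qquad\text{and}\qquad\gamma V(x',y')-f_z(x')-g_z(y').$$
Let $\theta$ be the smallest of all these coefficients, and put $\underline V=V+2H\theta$. The dual value is $(1-\gamma)\langle\rho,\underline V\rangle$. Adding the first coefficient to the $\pi^*(z)$-average of the second gives $c+\gamma\pi^*V-V\ge2\theta$. Hence $\underline V\le V^*$.

**All pairs.** The bound on the duality gap implies $\langle\rho,W-\underline V\rangle\le\varepsilon/2$, and we have $\underline V\le V^*\le W$. Take $\rho$ uniform on the pairs not yet certified. By Markov's inequality, at least half of them satisfy the checkable condition $W(z)-\underline V(z)\le\varepsilon$.

After at most $1+\log_2|\mathcal Z|$ rounds, every pair is certified. At each $z$, keep the smallest value $W(z)$ found and the corresponding $\sigma(z)$. As with $\mathrm{IMPROVE}$, the result is a certificate. Since $|\mathcal Z|\le N$, the theorem follows. ∎

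## B. Standard Results

**Lemma B.1 (Scaling step).** *Let $q$ be a distribution with support $\operatorname{supp}a\times\operatorname{supp}b$, and let $U$ be a function on this set. Define*
$$f(x')=\frac1\eta\log\frac{a(x')}{\sum_{y'}q(x',y')e^{-\eta U(x',y')}},\qquad q^+=q\,e^{\eta(f-U)}.$$
*Then $q^+_X=a$, and every distribution $p$ on the same set satisfies*
$$\langle p,U\rangle+\frac1\eta\big(\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^+)\big)=\langle p_X,f\rangle .$$
*In particular, $q^+$ minimizes $\langle p,U\rangle+\mathrm{KL}(p\|q)/\eta$ subject to $p_X=a$, with minimum value $\langle a,f\rangle$. The same holds for columns.*

*Proof.* The difference of relative entropies equals $\langle p,\log(q^+/q)\rangle=\eta\langle p,f-U\rangle$. ∎

**Lemma B.2 (Rounding; Altschuler et al., 2017).** *From a nonnegative matrix $p$, one can compute in linear time a coupling $\mathrm{round}(p)$ of $a$ and $b$ with*
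$$\|\mathrm{round}(p)-p\|_1\le2\big(\|p_X-a\|_1+\|p_Y-b\|_1\big).$$
*If $p_X=a$, then $\mathrm{TV}(\mathrm{round}(p),p)\le\mathrm{TV}(p_Y,b)$, and symmetrically if $p_Y=b$.*

*Proof.* Scale down the rows that exceed $a$, and then the columns that exceed $b$. Add the normalized outer product of the remaining row and column deficits, if there are any. The removed mass $\kappa$ is at most $\sum(p_X-a)_++\sum(p_Y-b)_+$, and the added mass is $\kappa+1-\|p\|_1$. The total change is therefore at most $\|p_X-a\|_1+2\sum(p_Y-b)_+$, which gives all the claims. ∎

**Lemma B.3 (Change of measure).** *If $\lambda>0$ and $\lambda|U|\le1$, then any distributions $p,q$ satisfy*
$$\langle p-q,U\rangle\le\mathrm{KL}(p\|q)/\lambda+\lambda\langle q,U^2\rangle .$$

*Proof.* The Donsker–Varadhan inequality states that $\lambda\langle p,U\rangle\le\mathrm{KL}(p\|q)+\log\langle q,e^{\lambda U}\rangle$. Now use $e^u\le1+u+u^2$ for $|u|\le1$, and $\log(1+u)\le u$. ∎

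**Theorem B.4 (Jambulapati and Tian, 2023, building on Sherman, 2017).** *Let $A\in\mathbb R^{n\times n'}$ have columns of $\ell_1$ norm at most $\Lambda$, and let $\alpha\in(0,\Lambda]$. Consider the zero-sum game with payoff $\xi^\top A\omega+\langle u,\omega\rangle+\langle v,\xi\rangle$, where $\xi\in[-1,1]^n$ and $\omega$ lies in the probability simplex. A pair with duality gap at most $\alpha$ can be computed deterministically in $O(\Lambda\log(n')/\alpha)$ iterations. Each iteration uses a constant number of vector operations and of products with $A$, its entrywise absolute value, and their transposes.*
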